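\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\title{Minimal complete solution of tropical optimization problems: sharp size bound and generation with polynomial delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the minimization of the functions $(\bm{A}\bm{x})^{-}\bm{x}$ and $\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x}$ over a tropical semifield, where $\bm{A}$ is a matrix of order $n$. Krivulin described all solutions by a generating matrix, which is extracted from up to $n^{n}$ sparsifications of $\bm{A}$. We first derive explicit generators from principal submatrices and show that at most $n\binom{n-1}{\lfloor(n-1)/2\rfloor}\sim2^{n}\sqrt{n/(2\pi)}$ of them are needed. For the underlying vector inequalities, which include the inequality for tropical supereigenvectors, this bound is attained for every $n$. For the optimization problems, it is attained up to a factor of $2+o(1)$. We then give a backtracking procedure that lists the smallest generating system with polynomial delay. It takes $O(n^{6}N)$ operations, where $N$ is the size of this system, and needs no assumption of irreducibility or general position. Small examples in max-plus algebra accompany the results.
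\end{abstract}

\section{Introduction}

Algebra over semirings with idempotent addition, now known as tropical algebra, turns many problems that involve maxima and sums into problems about matrices and vectors \cite{Heidergott2006,Butkovic2010}. In optimization, it often allows all optimal solutions to be written as the linear combinations of the columns of one matrix. How useful such a complete solution is depends on the number of columns and on the effort needed to find them.

We answer both questions for the problems
\begin{equation*}
\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
\qquad\qquad
\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x},
\end{equation*}
where $\bm{A}$ is a matrix of order $n$ and $\bm{x}^{-}$ is the conjugate transpose of $\bm{x}$. Krivulin \cite{Krivulin2018}, who calls them the component and composite problems, proved that their solutions have the form $\bm{x}=\bm{S}\bm{v}$. He builds $\bm{S}$ from the matrices that keep one entry in each row of $\bm{A}$, and then deletes dependent columns (see also \cite{Krivulin2020}). There are up to $n^{n}$ such matrices. A backtracking procedure avoids some of them, and its complexity is left open in \cite{Krivulin2018}.

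The component problem amounts to solving an inequality $\bm{x}\leq\bm{B}\bm{x}$, whose solutions are called supereigenvectors. The task of describing them was posed in \cite{Butkovic2012}, and a partial description is given in \cite{Butkovic2016}. Wang and Wang \cite{Wang2014} found generators indexed by cycles and by paths leading to cycles. Sergeev \cite{Sergeev2015} determined which of these generators are extremal, and Sergeev and Wang \cite{Sergeev2021} gave an $O(n^{2})$ extremality test for any solution. The work closest to ours is the algorithm of Wang and Sergeev \cite{Wang2021}, which computes a basis in max-plus algebra. It runs through all elementary cycles of nonnegative weight. When all entries equal $0$, there are at least $(n-1)!$ such cycles, although the basis has only $n$ vectors.

General results on two-sided tropical inequalities also apply. The upper bound theorem of Allamigeon, Gaubert and Katz \cite{Allamigeon2011}, used with $n$ and $2n$ inequalities, limits the basis to roughly $2.598^{n}$ vectors in the component problem and $3.494^{n}$ in the composite problem. The double description method \cite{Allamigeon2013} computes the basis at a cost that depends on the bases of intermediate systems. Already in the Boolean case, the general task includes finding the characteristic models of a Horn theory. Babin \cite{Babin2026} has shown that this cannot be done in time polynomial in the input and output unless $\mathrm{P}=\mathrm{NP}$.

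In this paper, we strengthen the complete solutions of \cite{Krivulin2018} in two ways. First, we give a closed formula for a generating matrix with at most
\begin{equation*}
U_{n}
=
n\binom{n-1}{\lfloor(n-1)/2\rfloor}
\sim
2^{n}\sqrt{\frac{n}{2\pi}}
\end{equation*}
columns. We prove that $U_{n}$ is exactly the largest size of a basis of supereigenvectors, and that both optimization problems can require $U_{n-1}+1$ columns. Second, we construct a generating matrix with the least possible number $N$ of columns in $O(n^{6}N)$ operations, with $O(n^{6})$ operations between consecutive columns. To our knowledge, neither the maximum size nor an algorithm polynomial in $n$ and $N$ was known before, even for supereigenvectors in max-plus algebra.

Section~\ref{S-PDR} fixes the notation, and Section~\ref{S-TOP} reduces both problems to one double inequality. Section~\ref{S-SDI} solves this inequality. The main result, Theorem~\ref{T-main}, follows in Section~\ref{S-OP}, and Section~\ref{S-C} lists the questions that remain open.

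\section{Preliminary definitions and results}
\label{S-PDR}

We use the notation of \cite{Krivulin2018}. The facts collected in this section are standard (see also \cite{Heidergott2006,Butkovic2010}).

\subsection{Idempotent semifield}

Let $(\mathbb{X},\zero,\one,\oplus,\otimes)$ be a commutative semiring in which $x\oplus x=x$ and every nonzero element is invertible. We write $x\leq y$ when $x\oplus y=y$ and assume that this order is total, so that a sum equals its largest term. We also assume that roots of all degrees exist, and fix an element $\tau>\one$. The sign $\otimes$ is omitted.

Multiplication by a nonzero scalar preserves strict inequalities. For any $a\ne\zero$ and any $b$, we have $\varepsilon b<a$ for all sufficiently small $\varepsilon\ne\zero$. The examples use the max-plus algebra $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+)$.

In complexity estimates, scalar operations, comparisons and operations on indices have unit cost.

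\subsection{Matrix and vector algebra}

Matrix operations follow the usual rules with $\oplus$ and $\otimes$, and inequalities are understood entrywise. The identity matrix $\bm{I}$ has columns $\bm{e}_{1},\ldots,\bm{e}_{n}$. A vector without zero entries is \emph{regular}, and a matrix without zero rows is \emph{row-regular}. The conjugate transpose of a regular column vector $\bm{x}=(x_{i})$ is the row vector $\bm{x}^{-}=(x_{i}^{-1})$. The \emph{restriction} of a vector to a set of indices is obtained by replacing all other entries by $\zero$. We write $\bm{M}_{IJ}$ for the submatrix of $\bm{M}$ with rows in $I$ and columns in $J$.

A \emph{walk} of length $l$ in a matrix $\bm{M}=(m_{ij})$ of order $n$ is a sequence of indices $p_{0},\ldots,p_{l}$ whose \emph{weight} $m_{p_{0}p_{1}}\cdots m_{p_{l-1}p_{l}}$ is nonzero. It is a \emph{path} if all its indices are distinct. It is a \emph{cycle} if $l\geq1$, $p_{l}=p_{0}$, and there is no other repetition. We put
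\begin{equation*}
\Tr(\bm{M})=\tr\bm{M}\oplus\cdots\oplus\tr\bm{M}^{n},
\qquad
\bm{M}^{\ast}=\bm{I}\oplus\bm{M}\oplus\cdots\oplus\bm{M}^{n-1}.
\end{equation*}

The condition $\Tr(\bm{M})\leq\one$ holds if and only if all cycles have weight at most $\one$, and the same is true with strict inequalities. If $\Tr(\bm{M})\leq\one$, then $\bm{M}^{l}\leq\bm{M}^{\ast}$ for all $l\geq0$, the diagonal entries of $\bm{M}^{\ast}$ equal $\one$, and $\bm{M}^{\ast}=\bm{I}\oplus\bm{M}\bm{M}^{\ast}$. In this case, $\bm{M}\bm{x}\leq\bm{x}$ is equivalent to $\bm{M}^{\ast}\bm{x}=\bm{x}$.

\subsection{Reducible and irreducible matrices}

The \emph{spectral radius} of a matrix $\bm{A}$ of order $n$ is $\lambda=\bigoplus_{l=1}^{n}(\tr\bm{A}^{l})^{1/l}$. After a renumbering of indices, $\bm{A}$ becomes lower block-triangular with irreducible or zero diagonal blocks. Consider the block rows in which all off-diagonal blocks are zero. We denote by $\lambda_{1}$ the least spectral radius of a diagonal block in these rows. This is the eigenvalue of the first block in the refined normal form of \cite{Krivulin2018}. If $\bm{A}$ is row-regular, then $\zero<\lambda_{1}\leq\lambda$.

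\section{Tropical optimization problems}
\label{S-TOP}

Given a row-regular matrix $\bm{A}\in\mathbb{X}^{n\times n}$, we seek all regular vectors $\bm{x}$ that solve the problems
\begin{align}
&\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
\label{P-1}
\\
&\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x}.
\label{P-2}
\end{align}

The only result of \cite{Krivulin2018} that our proofs require is the following.

\begin{theorem}[Krivulin]
\label{T-K}
The minimum in \eqref{P-1} is $\lambda_{1}^{-1}$, and a regular vector $\bm{x}$ attains it if and only if $\bm{x}\leq\lambda_{1}^{-1}\bm{A}\bm{x}$. The minimum in \eqref{P-2} is $\mu=\lambda\oplus\lambda_{1}^{-1}$, and a regular vector $\bm{x}$ attains it if and only if $\bm{A}\bm{x}\leq\mu\bm{x}$ and $\bm{x}\leq\mu\bm{A}\bm{x}$.
\end{theorem}

We treat the two problems together by means of the double inequality
\begin{equation}
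\gamma\bm{B}\bm{x}\leq\bm{x}\leq\bm{B}\bm{x},
\label{I-main}
\end{equation}
in which the matrix $\bm{B}=(b_{ij})$ and the scalar $\gamma$ are always assumed to satisfy $\zero\leq\gamma\leq\one$ and $\Tr(\gamma\bm{B})\leq\one$. The problems correspond to the choices
\begin{equation}
\bm{B}=\lambda_{1}^{-1}\bm{A},\ \ \gamma=\zero
\quad\text{for \eqref{P-1}};
\qquad
\bm{B}=\mu\bm{A},\ \ \gamma=\mu^{-2}
\quad\text{for \eqref{P-2}}.
\label{E-data}
\end{equation}
The second choice meets the assumptions because $\mu\geq\lambda$ and $\mu\geq\lambda_{1}\oplus\lambda_{1}^{-1}\geq\one$. With $\gamma=\zero$, inequality \eqref{I-main} defines the supereigenvectors of an arbitrary matrix.

\section{Solution of double inequality}
\label{S-SDI}

Let $\K$ be the set of all solutions of \eqref{I-main}, regular or not. It is closed under addition and scalar multiplication. We introduce the matrices
\begin{equation*}
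\bm{D}=(d_{ij})=(\gamma\bm{B})^{\ast},
\qquad
\bm{C}=(c_{ij})=\bm{B}\bm{D},
\end{equation*}
and denote the columns of $\bm{D}$ by $\bm{d}_{1},\ldots,\bm{d}_{n}$. Note that $\bm{D}=\bm{I}\oplus\gamma\bm{C}$ and $\bm{C}\geq\bm{B}$. For $\gamma=\zero$, we simply have $\bm{D}=\bm{I}$ and $\bm{C}=\bm{B}$.

Every $\bm{x}\in\K$ satisfies $\bm{D}\bm{x}=\bm{x}$. Hence $\bm{C}\bm{x}=\bm{B}\bm{x}$, and $\bm{y}\leq\bm{x}$ implies $\bm{D}\bm{y}\leq\bm{x}$. The next lemma is our means of constructing solutions.

\begin{lemma}
\label{L-glue}
If $\bm{z}\in\K$ and $\bm{y}\leq\bm{C}\bm{y}\oplus\bm{B}\bm{z}$, then $\bm{D}\bm{y}\oplus\bm{z}\in\K$. In particular, $\bm{y}\leq\bm{C}\bm{y}$ implies $\bm{D}\bm{y}\in\K$.
\end{lemma}
\begin{proof}
Put $\bm{x}=\bm{D}\bm{y}\oplus\bm{z}=\bm{y}\oplus\gamma\bm{C}\bm{y}\oplus\bm{z}$, so that $\bm{B}\bm{x}=\bm{C}\bm{y}\oplus\bm{B}\bm{z}$. Each of the three terms of $\bm{x}$ is at most $\bm{B}\bm{x}$. Moreover, $\gamma\bm{B}\bm{x}\leq\gamma\bm{C}\bm{y}\oplus\bm{z}\leq\bm{x}$.
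\end{proof}

Let $\bm{x}\in\K$ and $x_{p}\ne\zero$. We call $q$ a \emph{successor} of $p$ in $\bm{x}$ if $b_{pq}x_{q}\geq x_{p}$. Since $\bm{x}\leq\bm{B}\bm{x}$, a successor $q$ exists, and it has $x_{q}\ne\zero$. Passing repeatedly to successors therefore leads to a cycle. Multiplying the inequalities along this cycle shows that its weight in $\bm{B}$ is at least $\one$.

\subsection{Bounded and extremal solutions}

A \emph{box} is a set of vectors that contains $\bm{0}$ and is defined by imposing on some of the coordinates a bound $x_{i}\leq u_{i}$ or $x_{i}<u_{i}$. A box is closed under addition and under passing to smaller vectors.

We first show how to find a solution in a box. The method is a Bellman--Ford iteration of the kind used for energy constraints in \cite{Bouyer2008}, with a stopping rule modeled on Karp's formula \cite{Karp1978}.

\begin{lemma}
\label{L-box}
Given a box $Q$ and an index $r$, one can find a vector $\bm{x}\in\K\cap Q$ with $x_{r}=\one$, or establish that none exists, in $O(n^{3})$ operations.
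\end{lemma}
\begin{proof}
To a walk $r=p_{0},\ldots,p_{l}$ in $\bm{B}$, we attach the labels $\xi_{0}=\one$ and $\xi_{i+1}=b_{p_{i}p_{i+1}}^{-1}\xi_{i}$. Call the walk \emph{admissible} if $\xi_{i}\bm{d}_{p_{i}}\in Q$ for all $i$. Call it \emph{returning} if it is admissible and there are $i<j$ with $p_{i}=p_{j}$ and $\xi_{j}\leq\xi_{i}$.

The required vector exists if and only if a returning walk does. Indeed, given $\bm{x}$, we pass from $r$ to successors until an index repeats. By induction, $\xi_{i}\leq x_{p_{i}}$, and so $\xi_{i}\bm{d}_{p_{i}}\leq\bm{x}$. The final cycle has weight at least $\one$, and thus the walk is returning. Conversely, given a returning walk, put $\bm{y}=\bigoplus_{h<j}\xi_{h}\bm{e}_{p_{h}}$. Then $\xi_{h}\leq y_{p_{h}}$ for all $h\leq j$, which yields $\bm{y}\leq\bm{B}\bm{y}\leq\bm{C}\bm{y}$. The vector $\bm{D}\bm{y}$ lies in $\K\cap Q$, and its $r$th entry is at least $\one$. Dividing by this entry gives $\bm{x}$.

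Let $\ell_{l}(q)$ be the least final label of an admissible walk of length $l$ that ends at $q$, with $\ell_{l}(q)=\infty$ if there is no such walk. Suppose that we replace an initial part of an admissible walk by an admissible walk with the same end and no larger final label. All later labels are then multiplied by one factor not exceeding $\one$, and the walk stays admissible. Consequently, $\ell_{l+1}(q)$ equals
\begin{equation*}
\xi=\min\{b_{pq}^{-1}\ell_{l}(p)\mid b_{pq}\ne\zero,\ \ell_{l}(p)\ne\infty\}
\end{equation*}
if this set is nonempty and $\xi\bm{d}_{q}\in Q$, and equals $\infty$ otherwise. All values with $l\leq n$, together with pointers that recover the walks, are found in $O(n^{3})$ operations.

We claim that a returning walk exists if and only if, for some $q$,
\begin{equation}
\ell_{n}(q)\ne\infty,
\qquad
\ell_{n}(q)\leq\ell_{l}(q),
\quad
l=0,\ldots,n-1.
\label{I-stop}
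\end{equation}

Assume \eqref{I-stop}. A walk that realizes $\ell_{n}(q)$ has $p_{i}=p_{j}$ for some $i<j$. If $\xi_{j}>\xi_{i}$, then deleting the part between these positions gives a shorter admissible walk with a smaller final label, contrary to \eqref{I-stop}. Hence this walk is returning.

Now assume that \eqref{I-stop} fails for all $q$. Then the final label of any admissible walk of length at least $n$ can be strictly decreased by replacing its first $n$ steps with fewer steps. For each index reached by an admissible walk, the least final label therefore exists and is attained only by walks of length less than $n$. Suppose that there is a returning walk, with $p_{i}=p_{j}=q$. Take an admissible walk to $q$ with the least final label, and append $n$ copies of the part between positions $i$ and $j$. Each copy starts with a label at most $\xi_{i}$ and ends with a label no larger than the one it starts with. The result is an admissible walk of length at least $n$ that attains the least label, a contradiction.
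\end{proof}

A vector $\bm{x}\in\K$ is \emph{$r$-minimal} if $x_{r}\ne\zero$ and the conditions $\bm{z}\in\K$, $\bm{z}\leq\bm{x}$ and $z_{r}=x_{r}$ imply $\bm{z}=\bm{x}$. It is an \emph{extremal} if it is $r$-minimal for some $r$. This description of extremals comes from \cite{Butkovic2007}. Both properties are preserved under multiplication by nonzero scalars.

\begin{lemma}
\label{L-reduce}
For every $\bm{z}\in\K$ with $z_{r}=\one$, there is an $r$-minimal vector $\bm{x}\leq\bm{z}$ with $x_{r}=\one$. It can be found in $O(n^{5})$ operations.
\end{lemma}
\begin{proof}
Put $L(\bm{z})=\{\bm{w}\in\K\mid\bm{w}\leq\bm{z},\ w_{r}=\one\}$. We maintain a set $F$ of indices on which all vectors of $L(\bm{z})$ coincide with $\bm{z}$, starting with $F=\{r\}$. This property persists when $\bm{z}$ is replaced by a member of $L(\bm{z})$.

Let $\bm{y}$ be the restriction of $\bm{z}$ to $F$. If $\bm{y}\leq\bm{C}\bm{y}$, then $\bm{D}\bm{y}\in\K$ by Lemma~\ref{L-glue}. This vector is the least element of $L(\bm{z})$, and we return it.

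Otherwise, among the indices $p$ with $y_{p}>(\bm{C}\bm{y})_{p}$, all of which lie in $F$, choose one that maximizes $\theta=z_{p}(\bm{B}\bm{z})_{p}^{-1}$. Then $\theta\leq\one$ and $\bm{y}\leq\bm{C}\bm{y}\oplus\bm{B}(\theta\bm{z})$. By Lemma~\ref{L-glue}, the vector $\bm{D}\bm{y}\oplus\theta\bm{z}$ belongs to $L(\bm{z})$, and we take it as the new $\bm{z}$. By the choice of $\theta$, we now have $(\bm{B}\bm{z})_{p}=z_{p}$. The same equality holds for each $\bm{w}\in L(\bm{z})$, since $z_{p}=w_{p}\leq(\bm{B}\bm{w})_{p}\leq(\bm{B}\bm{z})_{p}$.

Take a successor $q$ of $p$ in $\bm{z}$. We have $b_{pq}z_{q}=z_{p}>(\bm{C}\bm{y})_{p}\geq b_{pq}y_{q}$, and so $q\notin F$. Use Lemma~\ref{L-box} to look for $\bm{w}\in L(\bm{z})$ with $w_{q}<z_{q}$. If it exists, replace $\bm{z}$ by $\bm{w}$ and repeat with a successor of $p$ in the new vector. Each replacement removes $q$ from the successors of $p$ and creates no new ones. As $p$ always has a successor, one of the first $n$ searches fails. We then add the current $q$ to $F$ and begin a new round.

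There are at most $n$ rounds, and thus at most $n^{2}$ applications of Lemma~\ref{L-box}.
\end{proof}

Applying the lemma to $z_{r}^{-1}\bm{z}$ for each $r$ with $z_{r}\ne\zero$, we see that every $\bm{z}\in\K$ is a sum of extremals. On the other hand, if an $r$-minimal vector is a sum of vectors from $\K$, then it equals a term with the largest $r$th entry. Hence the extremals, taken up to scalar factors, form the unique minimal generating system of $\K$. We call this system the \emph{basis} and denote its size by $N$.

\subsection{Derivation of complete solution}

For a path $\pi=(p_{1},\ldots,p_{k})$ in $\bm{B}$, let $\bm{y}_{\pi}$ be the vector with the entries
\begin{equation*}
y_{p_{1}}=\one,
\qquad
y_{p_{i+1}}=b_{p_{i}p_{i+1}}^{-1}y_{p_{i}},
\quad
i=1,\ldots,k-1,
\end{equation*}
and zeros elsewhere, and put $\bm{x}_{\pi}=\bm{D}\bm{y}_{\pi}$. A vector \emph{agrees} with $\pi$ if it coincides with $\bm{y}_{\pi}$ at $p_{1},\ldots,p_{k}$. The path is \emph{closed} if $(\bm{C}\bm{y}_{\pi})_{p_{k}}\geq y_{p_{k}}$, and \emph{open} otherwise.

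The inequality $\bm{y}_{\pi}\leq\bm{C}\bm{y}_{\pi}$ can fail only in row $p_{k}$. By Lemma~\ref{L-glue}, we have $\bm{x}_{\pi}\in\K$ for every closed path, and, for every path,
\begin{equation}
\bm{z}\in\K,
\quad
(\bm{B}\bm{z})_{p_{k}}\geq y_{p_{k}}
\quad\Longrightarrow\quad
\bm{x}_{\pi}\oplus\bm{z}\in\K.
\label{E-attach}
\end{equation}

For $\gamma=\zero$, vectors of the form $\bm{y}_{\pi}$ serve as generators in \cite{Wang2014,Sergeev2015,Wang2021}. In that case, Lemmas~\ref{L-path} and~\ref{L-two} below are closely related to the extremality criteria of \cite{Sergeev2015,Sergeev2021}.

\begin{lemma}
\label{L-path}
Let an $r$-minimal vector $\bm{x}$ agree with a path $\pi$ from $r$ to $p$. Then the following statements hold:
\begin{enumerate}
\item If $\pi$ is closed, then $\bm{x}=\bm{x}_{\pi}$.
\item If $\pi$ is open, then $(\bm{B}\bm{x})_{p}=x_{p}$. Moreover, for each successor $q$ of $p$ in $\bm{x}$, we have $x_{q}>(\bm{x}_{\pi})_{q}$, the sequence $(\pi,q)$ is a path with which $\bm{x}$ agrees, and $\bm{x}=\bm{x}_{\pi}\oplus\bm{z}$ for all $\bm{z}\in\K$ such that $\bm{z}\leq\bm{x}$ and $z_{q}=x_{q}$.
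\end{enumerate}
\end{lemma}
\begin{proof}
From $\bm{y}_{\pi}\leq\bm{x}$, we obtain $\bm{y}_{\pi}\leq\bm{x}_{\pi}\leq\bm{x}$. Thus $\bm{x}_{\pi}$ and $\bm{x}$ coincide on $\pi$, and in particular at $r$. If $\pi$ is closed, then $\bm{x}_{\pi}\in\K$, and minimality gives $\bm{x}=\bm{x}_{\pi}$.

Let $\pi$ be open, and put $\theta=x_{p}(\bm{B}\bm{x})_{p}^{-1}\leq\one$. By \eqref{E-attach}, the vector $\bm{x}_{\pi}\oplus\theta\bm{x}$ is in $\K$, and by minimality it equals $\bm{x}$. Multiplication by $\bm{B}$ yields $(\bm{B}\bm{x})_{p}=(\bm{C}\bm{y}_{\pi})_{p}\oplus x_{p}=x_{p}$. A successor $q$ therefore satisfies
\begin{equation*}
b_{pq}x_{q}=x_{p}>(\bm{C}\bm{y}_{\pi})_{p}=(\bm{B}\bm{x}_{\pi})_{p}\geq b_{pq}(\bm{x}_{\pi})_{q}.
\end{equation*}
Hence $x_{q}>(\bm{x}_{\pi})_{q}$, the index $q$ is not on $\pi$, and $\bm{x}$ agrees with $(\pi,q)$. Finally, a vector $\bm{z}$ as in the statement has $(\bm{B}\bm{z})_{p}\geq x_{p}$, so that \eqref{E-attach} and minimality give $\bm{x}_{\pi}\oplus\bm{z}=\bm{x}$.
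\end{proof}

The number of paths can be factorial in $n$. We now show that, for an extremal, it is enough to know the set of indices on the path and the last index, and that only few such pairs can occur.

Call a set $J\subseteq\{1,\ldots,n\}$ \emph{light} if it is empty or $\Tr(\bm{C}_{JJ})<\one$. Subsets of a light set are light. We call $(J,t)$ a \emph{boundary pair} if $J$ is light and $J\cup\{t\}$ is not.

\begin{theorem}
\label{T-closed}
For each boundary pair $(J,t)$, define the vector
\begin{equation}
\bm{g}(J,t)=\bm{d}_{t}\oplus\bm{D}_{J}(\bm{C}_{JJ})^{\ast}\bm{C}_{Jt},
\label{E-g}
\end{equation}
where $\bm{D}_{J}$ consists of the columns of $\bm{D}$ with indices in $J$, and the second term is absent if $J$ is empty.

Then these vectors generate $\K$, and there are at most $U_{n}$ boundary pairs. In particular, $N\leq U_{n}$.
\end{theorem}
\begin{proof}
We have $\bm{g}(J,t)=\bm{D}\bm{y}$, where $y_{t}=\one$, $\bm{y}_{J}=(\bm{C}_{JJ})^{\ast}\bm{C}_{Jt}$, and the other entries of $\bm{y}$ are zero. Then
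\begin{equation*}
(\bm{C}\bm{y})_{J}=\bm{C}_{JJ}\bm{y}_{J}\oplus\bm{C}_{Jt}=\bm{y}_{J},
\qquad
(\bm{C}\bm{y})_{t}=c_{tt}\oplus\bm{C}_{tJ}(\bm{C}_{JJ})^{\ast}\bm{C}_{Jt}\geq\one.
\end{equation*}
The last inequality holds because $J\cup\{t\}$ contains a cycle of $\bm{C}$ with weight at least $\one$, and this cycle must pass through $t$. By Lemma~\ref{L-glue}, $\bm{g}(J,t)\in\K$.

Next, let $\bm{x}$ be $r$-minimal with $x_{r}=\one$. Start with the path $(r)$, and append a successor of its last index for as long as the path is open. By Lemma~\ref{L-path}, we reach a closed path $\pi=(p_{1},\ldots,p_{k})$ whose proper prefixes are open, and $\bm{x}=\bm{x}_{\pi}$. Now put $\bm{y}=\bm{y}_{\pi}$, $J=\{p_{1},\ldots,p_{k-1}\}$ and $t=p_{k}$. Applied to the proper prefixes, the same lemma gives
\begin{equation}
(\bm{C}\bm{y})_{p}=(\bm{B}\bm{x})_{p}=y_{p},
\qquad
p\in J.
\label{E-tight}
\end{equation}

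Suppose that $J$ contains a cycle of $\bm{C}$ with weight at least $\one$. By \eqref{E-tight}, each step $(p,q)$ of the cycle has $c_{pq}y_{q}\leq y_{p}$, and so all these inequalities are equalities. Take the index $p_{j}$ on the cycle with the largest $j$. The cycle continues to some $p_{i}$ with $i\leq j$, and the equality $c_{p_{j}p_{i}}y_{p_{i}}=y_{p_{j}}$ makes the prefix $(p_{1},\ldots,p_{j})$ closed. This contradiction shows that $J$ is light.

Since $\bm{y}\leq\bm{C}\bm{y}$, each $p\in J\cup\{t\}$ has some $q\in J\cup\{t\}$ with $c_{pq}y_{q}\geq y_{p}$. These steps lead to a cycle of weight at least $\one$. Thus $(J,t)$ is a boundary pair.

By \eqref{E-tight}, $\bm{y}_{J}=\bm{C}_{JJ}\bm{y}_{J}\oplus\bm{C}_{Jt}y_{t}$, and iteration gives $\bm{y}_{J}\geq(\bm{C}_{JJ})^{\ast}\bm{C}_{Jt}y_{t}$. The opposite inequality follows from $y_{p_{i}}=b_{p_{i}p_{i+1}}\cdots b_{p_{k-1}t}y_{t}$ and $\bm{B}\leq\bm{C}$. Hence $\bm{x}=y_{t}\bm{g}(J,t)$, and the vectors \eqref{E-g} include the basis.

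To count the pairs, we use the permutation argument of Lubell \cite{Lubell1966}. The same count bounds the number of edges of a cube that a hyperplane can cut \cite{ONeil1971}. A boundary pair with $|J|=j$ determines $j!\,(n-1-j)!$ orderings of $\{1,\ldots,n\}$ that list $J$ first and $t$ next. In such an ordering, $J$ is the longest light initial segment, so different pairs determine different orderings. As $j!\,(n-1-j)!\geq n!/U_{n}$, there are at most $U_{n}$ pairs.
\end{proof}

\subsection{Backtracking procedure for generating the basis}

The basis can be much smaller than the family \eqref{E-g}. To generate it directly, we extend paths one index at a time, and enter a branch only after verifying that it leads to an extremal. This general scheme goes back to \cite{Read1975}. What makes it applicable here is a condition on paths that Lemma~\ref{L-box} can test and that survives the reduction in Lemma~\ref{L-reduce}.

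We say that $\bm{x}\in\K$ \emph{follows} a path $\pi=(p_{1},\ldots,p_{k})$ if it agrees with $\pi$ and, for each $i<k$, the index $p_{i+1}$ is the only successor of $p_{i}$ in $\bm{x}$. If a vector follows two paths with the same first index, then one path is a prefix of the other. With $\bm{y}=\bm{y}_{\pi}$, let $Q_{\pi}$ be the box defined by
\begin{equation*}
x_{p_{i}}\leq y_{p_{i}}
\quad(i\leq k),
\qquad
b_{p_{i}q}x_{q}<y_{p_{i}}
\quad(i<k,\ q\ne p_{i+1}).
\end{equation*}

\begin{lemma}
\label{L-follow}
Let $\pi$ be a path that starts at $r$. A vector $\bm{x}\in\K$ follows $\pi$ if and only if $\bm{x}\in Q_{\pi}$ and $x_{r}=\one$. In this case, every $\bm{z}\in\K$ with $\bm{z}\leq\bm{x}$ and $z_{r}=\one$ also follows $\pi$.
\end{lemma}
\begin{proof}
Necessity is immediate. Let $\bm{x}\in\K\cap Q_{\pi}$, and suppose that $x_{p_{i}}=y_{p_{i}}$ for some $i<k$. The strict inequalities leave $p_{i+1}$ as the only possible successor of $p_{i}$. Since a successor exists, $x_{p_{i+1}}\geq y_{p_{i+1}}$, and the upper bound makes this an equality. Sufficiency follows by induction from $x_{r}=\one$. The last assertion holds because $\bm{z}\in Q_{\pi}$.
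\end{proof}

A \emph{node} is a path that is followed by some vector in $\K$ and has all its proper prefixes open. Prefixes of nodes are nodes. A \emph{leaf} is a node that is not a proper prefix of another node. Every closed node is a leaf, but a leaf may also be open.

An extremal is \emph{simple} if it is proportional to $\bm{x}_{\pi}$ for a closed node $\pi$. Ties between successors give rise to other extremals, which we describe in the next two lemmas.

\begin{lemma}
\label{L-two}
A vector $\bm{x}$ that is $p$-minimal for at least two indices $p$ is simple.
\end{lemma}
\begin{proof}
Let $R$ be the set of these indices. First assume $\gamma=\one$. Passing to successors from some $r\in R$, we reach an index $p$ on a cycle of $\bm{B}$ with weight at least $\one$. Since $\bm{D}=\bm{B}^{\ast}$, we have $x_{r}\leq d_{rp}x_{p}$ and $c_{pp}\geq\one$. Thus the path $(p)$ is closed, and it is a node because $\bm{d}_{p}=\bm{x}_{(p)}\in\K$ follows it. From $x_{p}\bm{d}_{p}\leq\bm{x}$ and $r$-minimality, we obtain $\bm{x}=x_{p}\bm{d}_{p}$, as required.

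Now assume $\gamma<\one$. For each $p\in R$, we apply Lemma~\ref{L-path} to the vector $x_{p}^{-1}\bm{x}$ and the node $(p)$. If one of these nodes is closed, then $\bm{x}$ is simple. Otherwise, $(\bm{B}\bm{x})_{p}=x_{p}$ for all $p\in R$, and hence
\begin{equation}
d_{pi}x_{i}=\gamma c_{pi}x_{i}\leq\gamma(\bm{B}\bm{x})_{p}<x_{p},
\qquad
p\in R,\quad i\ne p.
\label{I-strict}
\end{equation}

Let $q$ be a successor of $p\in R$. By Lemma~\ref{L-reduce}, there is a $q$-minimal vector $\bm{z}\leq\bm{x}$ with $z_{q}=x_{q}$, and by Lemma~\ref{L-path}, $\bm{x}=x_{p}\bm{d}_{p}\oplus\bm{z}$. For $p'\in R\setminus\{p\}$, inequality \eqref{I-strict} forces $z_{p'}=x_{p'}$, and so $\bm{z}=\bm{x}$. Thus all successors of indices in $R$ lie in $R$.

Consider any cycle of successors in $R$, and let $\bm{y}$ be the restriction of $\bm{x}$ to this cycle. Then $\bm{y}\leq\bm{B}\bm{y}$, so that $\bm{D}\bm{y}\in\K$, and minimality gives $\bm{D}\bm{y}=\bm{x}$. In view of \eqref{I-strict}, the cycle contains every index of $R$. A second successor of an index on this cycle would produce a shorter cycle of successors, which is impossible. Therefore, each index in $R$ has exactly one successor.

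Finally, start at $r\in R$ and append successors while the path is open. By Lemma~\ref{L-path}, the vector $x_{r}^{-1}\bm{x}$ follows all these paths, and equals $\bm{x}_{\pi}$ for the closed node $\pi$ at which the process stops.
\end{proof}

For $\bm{z}\in\K$ and an index $p$ with $(\bm{B}\bm{z})_{p}\ne\zero$, define
\begin{equation*}
E_{p}(\bm{z})=\bm{d}_{p}\oplus(\bm{B}\bm{z})_{p}^{-1}\bm{z}.
\end{equation*}
This vector belongs to $\K$ by \eqref{E-attach}, has $p$th entry $\one$, and does not change when $\bm{z}$ is rescaled. For $\gamma=\zero$, it is the step of the double description method \cite{Allamigeon2013} that is used in \cite{Wang2021}.

\begin{lemma}
\label{L-complete}
Let $\mathcal{E}$ be a set of extremals that is closed under multiplication by nonzero scalars and contains all simple extremals. Suppose that $E_{p}(\bm{z})\in\mathcal{E}$ whenever $\bm{z}\in\mathcal{E}$ and $E_{p}(\bm{z})$ is $p$-minimal. Then $\mathcal{E}$ contains all extremals.
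\end{lemma}
\begin{proof}
Let $\bm{x}$ be $r$-minimal with $x_{r}=\one$. Extend the path $(r)$ by successors for as long as it is open and its last index has only one successor. By Lemma~\ref{L-path}, the vector $\bm{x}$ follows the resulting node $\pi=(p_{1},\ldots,p_{k})$, and is simple if $\pi$ is closed. Otherwise, $\pi$ is open and $p_{k}$ has at least two successors. We prove by induction on $k$ that every $p_{1}$-minimal vector $\bm{x}$ that follows an open node $\pi$ with this property lies in $\mathcal{E}$.

Let $q$ be a successor of $r=p_{1}$, and take a $q$-minimal vector $\bm{z}\leq\bm{x}$ with $z_{q}=x_{q}$. Lemma~\ref{L-path} for the open path $(r)$ gives $\bm{x}=\bm{d}_{r}\oplus\bm{z}$ and $\one\leq(\bm{B}\bm{z})_{r}\leq(\bm{B}\bm{x})_{r}=\one$. Hence $\bm{x}=E_{r}(\bm{z})$, and it suffices to show that $\bm{z}\in\mathcal{E}$. By the same lemma for $\pi$, each successor $s$ of $p_{k}$ in $\bm{x}$ has $x_{s}>(\bm{x}_{\pi})_{s}\geq d_{sr}$. Therefore,
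\begin{equation}
z_{s}=x_{s}
\quad\text{for all successors $s$ of $p_{k}$ in $\bm{x}$}.
\label{E-keep}
\end{equation}

Let $k=1$, and let $s\ne q$ be another successor of $r$. Consider $\bm{w}\in\K$ with $\bm{w}\leq\bm{z}$ and $w_{s}=z_{s}$. By \eqref{E-keep} and Lemma~\ref{L-path}, $\bm{x}=\bm{d}_{r}\oplus\bm{w}$. Since $x_{q}>d_{qr}$, we obtain $w_{q}=x_{q}=z_{q}$, and thus $\bm{w}=\bm{z}$. The vector $\bm{z}$ is both $q$-minimal and $s$-minimal, and it is simple by Lemma~\ref{L-two}.

Let $k>1$, so that $q=p_{2}$, and put $\pi'=(p_{2},\ldots,p_{k})$. The vector $x_{q}^{-1}\bm{x}$ follows $\pi'$, and by Lemma~\ref{L-follow} so does $x_{q}^{-1}\bm{z}$. Up to a factor, deleting the first index of a path only replaces one entry of its vector $\bm{y}$ by $\zero$, which keeps an open path open. Hence $\pi'$ is an open node. By \eqref{E-keep} and the equality $z_{p_{k}}=x_{p_{k}}$, the index $p_{k}$ still has at least two successors in $\bm{z}$. The induction hypothesis gives $\bm{z}\in\mathcal{E}$.
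\end{proof}

We can now state the procedure. We write $\textsc{Find}(Q,r)$ and $\textsc{Reduce}(\bm{z},r)$ for the routines of Lemmas~\ref{L-box} and~\ref{L-reduce}. The routine $\textsc{Store}(\bm{x})$ divides $\bm{x}$ by its first nonzero entry and appends the result to a list, unless it is already there.

\begin{algorithm}
\label{A-basis}
Generation of the basis of $\K$.
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\textbf{procedure} $\textsc{Backtrack}(\pi,\bm{z})$, where $\pi$ starts at $r$ and $\bm{z}$ follows $\pi$\\
\>\textbf{if} $\pi$ is open \textbf{then}\\
\>\>\textbf{for each} $q$ such that $(\pi,q)$ is a path \textbf{do}\\
\>\>\>\textbf{if} $\textsc{Find}(Q_{(\pi,q)},r)$ returns $\bm{w}$ \textbf{then} $\textsc{Backtrack}((\pi,q),\bm{w})$\\
\>\textbf{if} no recursive call was made \textbf{then} $\textsc{Store}(\textsc{Reduce}(\bm{z},r))$\\[1ex]
\textbf{main}\\
\>compute $\bm{D}$ and $\bm{C}$, and start with an empty list\\
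\>\textbf{for} $r=1,\ldots,n$ \textbf{do}\quad(first stage)\\
\>\>\textbf{if} $\textsc{Find}(Q_{(r)},r)$ returns $\bm{z}$ \textbf{then} $\textsc{Backtrack}((r),\bm{z})$\\
\>\textbf{while} the list has an unmarked vector $\bm{z}$ \textbf{do}\quad(second stage)\\
\>\>mark $\bm{z}$\\
\>\>\textbf{for each} $p$ with $(\bm{B}\bm{z})_{p}\ne\zero$ \textbf{do} $\textsc{Store}(\textsc{Reduce}(E_{p}(\bm{z}),p))$
\end{tabbing}
\end{algorithm}

\begin{theorem}
\label{T-algorithm}
Algorithm~\ref{A-basis} computes the basis of $\K$ in $O(n^{6}(N+1))$ operations. The basis vectors can be output, each exactly once, with delay $O(n^{6})$. This bound applies before the first vector, between consecutive vectors, and after the last one.
\end{theorem}
\begin{proof}
All stored vectors are extremals, and no two are proportional. By Lemma~\ref{L-follow}, the first stage visits every node once and visits no other path. At each leaf $\pi$ with first index $r$, it produces an $r$-minimal vector that follows $\pi$. If $\pi$ is closed, this vector is $\bm{x}_{\pi}$ by Lemma~\ref{L-path}. Thus all simple extremals are stored. In the second stage, a $p$-minimal vector $E_{p}(\bm{z})$ is returned unchanged by $\textsc{Reduce}$. By Lemma~\ref{L-complete}, the final list is the basis.

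Consider any moment at which the list has $m$ vectors. Two leaves with the same first index $r$ cannot produce proportional vectors. Indeed, these vectors would be equal, as both have $r$th entry $\one$, and then one leaf would be a prefix of the other. Hence at most $nm$ leaves have been completed. Every visited node is a prefix of a completed leaf or of the current path, so at most $n^{2}m+n$ nodes have been visited.

At each node, we form at most $n$ boxes and apply $\textsc{Find}$ to them, which takes $O(n^{4})$ operations. The routine $\textsc{Reduce}$ has been called at most $nm+1$ times in the first stage and $nm$ times in the second, at a cost of $O(n^{5})$ each. If the stored vectors are also kept in a balanced search tree, $\textsc{Store}$ takes $O(n\log(m+2))$ operations, which is $O(n^{2})$ because $m\leq U_{n}$. The matrices $\bm{D}$ and $\bm{C}$ take $O(n^{4})$ operations. The total work up to this moment is therefore at most $cn^{6}(m+1)$ for an absolute constant $c$.

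Setting $m=N$ gives the first assertion. The estimate also shows that the list has at least $j$ vectors once more than $cn^{6}j$ operations have been performed. We may thus output the next stored vector after every $cn^{6}+1$ operations, and output the remaining vectors on termination.
\end{proof}

The following example shows why the second stage is needed.

\begin{example}
In $\mathbb{R}_{\max,+}$, let $n=5$ and $\gamma=\zero$. Put $b_{12}=b_{21}=b_{34}=b_{43}=0$ and $b_{51}=\cdots=b_{54}=0$, and let the other entries of $\bm{B}$ be $\zero=-\infty$. Inequality \eqref{I-main} becomes $x_{1}=x_{2}$, $x_{3}=x_{4}$ and $x_{5}\leq x_{1}\oplus x_{3}$.

The closed nodes $(1,2)$, $(2,1)$, $(3,4)$ and $(4,3)$ give the simple extremals $\bm{e}_{1}\oplus\bm{e}_{2}$ and $\bm{e}_{3}\oplus\bm{e}_{4}$. The index $5$ never has a unique successor, so $(5)$ is an open leaf. It supplies one of the extremals $\bm{e}_{1}\oplus\bm{e}_{2}\oplus\bm{e}_{5}$ and $\bm{e}_{3}\oplus\bm{e}_{4}\oplus\bm{e}_{5}$. The second stage finds the other by applying $E_{5}$.
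\qed
\end{example}

\subsection{Sharpness of the bound}

To attain the bound of Theorem~\ref{T-closed}, we use a matrix in which every set of $\lceil n/2\rceil$ indices carries a cycle of weight slightly above $\one$. Each starting point on such a cycle gives its own extremal.

\begin{theorem}
\label{T-sharp}
Let $n\geq1$ and $k=\lceil n/2\rceil$. Define $\bm{B}$ by $b_{ij}=\tau^{2}$ for $i<j$, and $b_{ij}=\tau^{3-2k}$ for $i\geq j$. Then $N=U_{n}$ for every $\gamma$ with $\zero\leq\gamma\leq\tau^{-2k-3}$.
\end{theorem}
\begin{proof}
The entries of $\bm{B}$ are at most $\tau^{2}$. Hence $\Tr(\gamma\bm{B})\leq\one$, the entries of $\bm{D}$ are at most $\one$, and those of $\bm{C}$ are at most $\tau^{2}$.

Choose a set $P=\{s_{1}<\cdots<s_{k}\}$ of indices and a number $h\in\{1,\ldots,k\}$. Consider the path $\pi=(s_{h},\ldots,s_{k},s_{1},\ldots,s_{h-1})$, and write $\bm{y}=\bm{y}_{\pi}$ and $\bm{x}=\bm{x}_{\pi}$. With the integers $\delta_{i}=1$ for $i<h$ and $\delta_{i}=0$ for $i\geq h$, we have $y_{s_{i}}=\tau^{2(h-i)-\delta_{i}}$. It follows that
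\begin{equation*}
b_{s_{i}s_{j}}y_{s_{j}}y_{s_{i}}^{-1}
=
\begin{cases}
\tau^{2-2(j-i)+\delta_{i}-\delta_{j}},&\text{if $i<j$};
\\
\tau^{3-2k+2(i-j)+\delta_{i}-\delta_{j}},&\text{if $i\geq j$}.
\end{cases}
\end{equation*}

The exponent is $0$ for the steps of $\pi$, and $1$ for the step from its last index to its first. In all other cases, either $j\geq i+2$, or $0\leq i-j\leq k-2$ and $\delta_{i}\leq\delta_{j}$, and the exponent is negative. In particular, $\pi$ is closed and $\bm{x}\in\K$.

The ratio of any two nonzero entries of $\bm{y}$ is at most $\tau^{2k-2}$. For $p\in P$ and any $q$, we thus have $(\bm{C}\bm{y})_{q}\leq\tau^{2k}y_{p}$, and so
\begin{equation*}
\gamma(\bm{C}\bm{y})_{p}<y_{p},
\qquad
\gamma b_{pq}(\bm{C}\bm{y})_{q}<y_{p}.
\end{equation*}
Therefore, $\bm{x}=\bm{y}\oplus\gamma\bm{C}\bm{y}$ follows $\pi$. By Lemma~\ref{L-follow}, any $\bm{z}\in\K$ with $\bm{z}\leq\bm{x}$ and $z_{s_{h}}=\one$ also follows $\pi$, which gives $\bm{z}\geq\bm{D}\bm{y}=\bm{x}$. Hence $\bm{x}$ is an extremal.

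The ratio $x_{p}(\bm{B}\bm{x})_{p}^{-1}$ equals $\gamma$ for $p\notin P$, equals $\tau^{-1}$ at the last index of $\pi$, and equals $\one$ at the other indices of $\pi$. These ratios are unchanged by scaling and determine $P$ and $h$. We have found $k\binom{n}{k}=U_{n}$ pairwise nonproportional extremals, and Theorem~\ref{T-closed} excludes any others.
\end{proof}

\begin{example}
In $\mathbb{R}_{\max,+}$, take $n=3$, $\tau=1$ and $\gamma=\zero$. The matrix of the theorem and its $U_{3}=6$ basis vectors, written as columns, are
\begin{equation*}
\bm{B}
=
\left(\begin{array}{rrr}
-1&2&2\\
-1&-1&2\\
-1&-1&-1
\end{array}\right),
\qquad
\left(\begin{array}{rrrrrr}
0&1&0&1&\zero&\zero\\
-2&0&\zero&\zero&0&1\\
\zero&\zero&-2&0&-2&0
\end{array}\right).
\end{equation*}
\end{example}

\section{Optimization problems with component and composite objective functions}
\label{S-OP}

We return to problems \eqref{P-1} and \eqref{P-2}. A matrix $\bm{S}$ is a \emph{generating matrix} of a problem if the regular solutions of the problem are exactly the vectors $\bm{x}=\bm{S}\bm{v}$ with regular $\bm{v}$. The main theorems of \cite{Krivulin2018} construct such a matrix by sparsification. We improve them as follows.

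\begin{theorem}
\label{T-main}
Let $\bm{A}$ be a row-regular matrix of order $n$. For either of problems \eqref{P-1} and \eqref{P-2}, define $\bm{B}$ and $\gamma$ by \eqref{E-data}. Let $\bm{G}$ be the matrix whose columns are the vectors \eqref{E-g}, and let $\bm{S}$ be the matrix whose $N$ columns are produced by Algorithm~\ref{A-basis}.

Then the following statements hold:
\begin{enumerate}
\item Both $\bm{G}$ and $\bm{S}$ are generating matrices, and each has at most $U_{n}$ columns.
\item Every generating matrix contains a nonzero multiple of each column of $\bm{S}$. Thus $N$ is the least possible number of columns.
\item The matrix $\bm{S}$ is obtained from $\bm{A}$ in $O(n^{6}N)$ operations, and its columns can be output with delay $O(n^{6})$.
\item For each $n\geq2$, there is a matrix $\bm{A}$ for which $N=U_{n-1}+1$ in both problems.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{T-K}, the solutions are the regular vectors in $\K$, and such vectors exist. By Theorems~\ref{T-closed} and~\ref{T-algorithm}, the columns of $\bm{S}$ generate $\K$ and number at most $U_{n}$. Hence $\bm{S}$ is row-regular, and $\bm{S}\bm{v}$ is a regular solution for every regular $\bm{v}$. Conversely, a regular solution has the form $\bm{x}=\bm{S}\bm{v}$. Since $\bm{x}$ is regular, the zero entries of $\bm{v}$ can be replaced by small nonzero scalars without changing the product. The same argument applies to $\bm{G}$, which proves the first statement.

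Let $\bm{T}$ be any generating matrix. The sum $\bm{w}$ of its columns is a regular solution. For each column $\bm{t}$, the vector $\bm{t}\oplus\varepsilon\bm{w}$ is a solution for all $\varepsilon\ne\zero$. If $\bm{t}$ satisfied $t_{p}>(\bm{B}\bm{t})_{p}$ or $\gamma(\bm{B}\bm{t})_{p}>t_{p}$, then $\bm{t}\oplus\varepsilon\bm{w}$ would satisfy the same strict inequality for small $\varepsilon$. Therefore, all columns of $\bm{T}$ lie in $\K$.

Take an $r$-minimal vector $\bm{x}$ with $x_{r}=\one$. Choose $\varepsilon\ne\zero$ so that $\varepsilon w_{i}<t_{r}^{-1}t_{i}$ for all columns $\bm{t}$ and indices $i$ with $t_{r},t_{i}\ne\zero$. The regular solution $\bm{x}\oplus\varepsilon\bm{w}$ is a combination of the columns, and its $r$th entry is at least $\one$. Hence some column has $t_{r}\ne\zero$ and $t_{r}^{-1}\bm{t}\leq\bm{x}\oplus\varepsilon\bm{w}$. The choice of $\varepsilon$ gives $t_{r}^{-1}\bm{t}\leq\bm{x}$, and minimality makes this an equality. This proves the second statement.

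The block-triangular form and the values $\lambda$ and $\lambda_{1}$ are found in $O(n^{4})$ operations. As $N\geq1$, the third statement follows from Theorem~\ref{T-algorithm}.

For the last statement, let $\bm{B}'$ be the matrix of order $n-1$ from Theorem~\ref{T-sharp}, with $k=\lceil(n-1)/2\rceil$. It is irreducible, and its spectral radius is greater than $\one$ and at most $\tau^{2}$. Put
\begin{equation*}
\bm{B}=\begin{pmatrix}\one&\bm{0}\\\bm{0}&\bm{B}'\end{pmatrix},
\qquad
\bm{A}=\tau^{-k-2}\bm{B}.
\end{equation*}
Then $\lambda_{1}=\tau^{-k-2}$ and $\mu=\tau^{k+2}$. Formulas \eqref{E-data} yield this matrix $\bm{B}$ in both problems, with $\gamma=\zero$ and $\gamma=\tau^{-2k-4}$ respectively. Inequality \eqref{I-main} leaves $x_{1}$ free and imposes the inequality with $\bm{B}'$ on the other entries. By Theorem~\ref{T-sharp}, the basis consists of $\bm{e}_{1}$ and $U_{n-1}$ further vectors.
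\end{proof}

The ratio $U_{n}/U_{n-1}$ equals $2$ for even $n$ and $2n/(n-1)$ for odd $n$. The worst-case size of a minimal complete solution is thus $\Theta(\sqrt{n}\,2^{n})$ for each problem.

\begin{example}
Consider the matrix over $\mathbb{R}_{\max,+}$ that is used as an illustration in \cite{Krivulin2018},
\begin{equation*}
\bm{A}
=
\left(\begin{array}{ccr}
1&\zero&\zero\\
3&2&\zero\\
\zero&0&-1
\end{array}\right),
\qquad
\lambda_{1}=1,
\qquad
\mu=2.
\end{equation*}

In problem \eqref{P-1}, the matrix $\bm{C}=\lambda_{1}^{-1}\bm{A}$ is triangular with diagonal entries $0$, $1$ and $-2$. The light sets are $\emptyset$ and $\{3\}$, and each forms a boundary pair with $t=1$ and $t=2$. Formula \eqref{E-g} gives $\bm{g}(\emptyset,1)=\bm{g}(\{3\},1)=\bm{e}_{1}$, $\bm{g}(\emptyset,2)=\bm{e}_{2}$ and $\bm{g}(\{3\},2)=(\zero,0,-1)^{T}$.

In problem \eqref{P-2}, all diagonal entries of $\bm{C}\geq\mu\bm{A}$ are positive. Only the empty set is light, and so $\bm{G}=\bm{D}=(\mu^{-1}\bm{A})^{\ast}$. The complete solutions are, respectively,
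\begin{equation*}
\bm{x}
=
\left(\begin{array}{ccr}
0&\zero&\zero\\
\zero&0&0\\
\zero&\zero&-1
\end{array}\right)\bm{v},
\qquad
\bm{x}
=
\left(\begin{array}{rrc}
0&\zero&\zero\\
1&0&\zero\\
-1&-2&0
\end{array}\right)\bm{v},
\qquad
\bm{v}\in\mathbb{R}^{3}.
\end{equation*}
Up to the scaling of one column, they coincide with those found in \cite{Krivulin2018}.
\qed
\end{example}

\section{Conclusions}
\label{S-C}

We have expressed all solutions of the component and composite problems through principal submatrices of one matrix. This form gives the exact maximum $U_{n}$ for the size of a basis of inequality \eqref{I-main}, and in particular of a basis of supereigenvectors. We have also shown that the smallest complete solution of either problem can be generated with polynomial delay.

Several questions remain. For the optimization problems themselves, we have only placed the maximum of $N$ between $U_{n-1}+1$ and $U_{n}$. We have not tried to optimize the exponent in the delay. Finally, the procedure keeps all vectors that it has found, and it would be useful to obtain polynomial delay with memory polynomial in $n$.

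\end{document}
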